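\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,enumerate,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\dd}{\mathsf{d}}

\title[Neural fields with point-separating noise]{Ergodicity for stochastic neural fields with analytic activation and point-separating noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the stochastic Amari equation on a domain of finite measure, with a compact connectivity operator that need not be small, symmetric or semidefinite. Let the activation be the logistic function or the hyperbolic tangent, and let the noise be additive with variance bounded above and away from zero. We prove that the equation is exponentially mixing for all such operators that are bounded on $L^\infty$ if and only if the noise separates points up to sign, outside a null set. One Brownian motion can suffice. For activations that are bounded and holomorphic in a strip, we prove exponential mixing for additive noise of bounded variance with no two sites perfectly correlated. For Lipschitz activations and multiplicative noise, we obtain an invariant measure under a growth condition, and exponential mixing under an additional feedback condition. Both conditions are weaker than the smallness condition of Otsetova and T\"olle.
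\end{abstract}

\maketitle
{\footnotesize\tableofcontents}

\section{Introduction}

Neural field equations describe the cortex as a continuum $U\subset\R^d$ of interacting neurons. In Amari's model \cite{Am}, the voltage decays at a rate $\alpha>0$ and is converted into a firing rate by an activation function $f:\R\to\R$. The firing rate is then redistributed by the connectivity operator
\[(Kv)(x)=\int_U w(x,y)v(y)\,dy.\]
Patterns and multistability appear when the interaction is strong compared with the decay. We ask which noise selects a single statistical equilibrium in this regime.

Let $U$ be the closure of a non-empty open set. Let $\nu(dx)=\rho(x)\,dx$ with a locally integrable weight $\rho>0$, and put $H=L^2(U,\nu)$ and $F(v)=f\circ v$. We consider
\begin{equation}\label{eq:model}
du=\big(-\alpha u+KF(u)\big)\,dt+B(u)\,dW,\qquad u(0)=v\in H,
\end{equation}
where $W$ is a cylindrical Wiener process in a separable Hilbert space $V$, possibly of finite dimension. The solution is denoted by $u(t;v)$ and the Markov semigroup by $\{P_t\}_{t\ge0}$. We call \eqref{eq:model} \emph{exponentially mixing} if it has exactly one invariant probability measure $\mu$, this measure has second moments, and there are $C,\lambda>0$ with
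\begin{equation}\label{eq:mix}
\Big|P_t\varphi(v)-\int_H\varphi\,d\mu\Big|\le C(1+\|v\|)e^{-\lambda t}\Lip(\varphi)
\end{equation}
for all $t\ge0$, $v\in H$ and Lipschitz $\varphi:H\to\R$.

Well-posedness of \eqref{eq:model} is treated in \cite{KR,FG,OT}. Kuehn and T\"olle \cite{KT} found a gradient structure for symmetric semidefinite kernels and used it to obtain a unique invariant measure for additive noise adapted to the kernel. The closest earlier result is that of Otsetova and T\"olle \cite[Theorem 1.2]{OT}. They construct an invariant measure when the symmetric part of $K$ is semidefinite and dominates the antisymmetric part, the noise takes values in a nonlocal space built from $K$, and $\alpha$ is large enough. They prove exponential mixing if, in addition,
\begin{equation}\label{eq:small}
\|K\|\Lip(f)+\tfrac12C_B<\alpha,
\end{equation}
where $C_B$ is the squared Lipschitz constant of $B$. They leave open the case of indefinite kernels, which combine excitation and inhibition. Note also that under \eqref{eq:small} the noiseless equation has one globally attracting equilibrium, so multistability is excluded.

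We remove both the definiteness and the smallness. Our principal result concerns additive noise, which has the form
\[(Bz)(x)=\langle b(x),z\rangle_V\]
for a Borel \emph{profile} $b:U\to V$. For $V=\R^m$ the noise is $\sum_{j\le m}b_j(x)\,dW_j(t)$.

\begin{definition}
The profile $b$ \emph{separates points up to sign} if there is a Borel set $U_0\subset U$ of full measure such that $b(x)\ne\pm b(y)$ for all distinct $x,y\in U_0$. It \emph{separates points projectively} if $U_0$ can be chosen so that $b(x)$ and $b(y)$ are linearly independent for all distinct $x,y\in U_0$.
\end{definition}

Write $\sigma(s)=(1+e^{-s})^{-1}$. A \emph{standard sigmoid} is a function $f(s)=c_0+c_1\sigma(\gamma s)$ with $c_0\in\R$ and $c_1,\gamma>0$. The logistic function and the hyperbolic tangent are examples.

\begin{theorem}\label{thm:main}
Let $K$ be bounded and let $f$ and $B$ be Lipschitz, as in Assumption \ref{assu:basic}.
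\begin{enumerate}[(i)]
\item If $K$ is compact and the growth Assumption \ref{assu:growth} holds, then \eqref{eq:model} has an invariant probability measure.
\item If Assumption \ref{assu:growth} and the feedback Assumption \ref{assu:feedback} hold, then \eqref{eq:model} is exponentially mixing. Both assumptions follow from \eqref{eq:small}.
\item Let $\nu(U)<\infty$, let $K$ be compact, and let the noise be additive with bounded profile $b$. Then \eqref{eq:model} is exponentially mixing for every $\alpha>0$ in each of the following cases.
\begin{enumerate}[(a)]
\item The function $f$ is non-constant and has a bounded holomorphic extension to a strip around $\R$, and $b$ separates points projectively.
\item The function $f$ is a standard sigmoid, $K$ is bounded on $L^\infty(U)$, $\inf_U|b|>0$, and $b$ separates points up to sign.
\end{enumerate}
\item Let $\nu(U)<\infty$, let $f$ be a standard sigmoid, and let the noise be additive with a bounded profile that does not separate points up to sign. Then there is $e\in L^\infty(U)$ such that \eqref{eq:model} with $K=g\langle\cdot,e\rangle e$ has at least two invariant probability measures for all large $g>0$.
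\end{enumerate}
\end{theorem}

The four parts are proved as Theorems \ref{thm:existence}, \ref{thm:feedback}, \ref{thm:degenerate} and \ref{thm:converse}. The last two give a characterization.

\begin{corollary}
Let $\nu(U)<\infty$ and $\alpha>0$, let $f$ be a standard sigmoid, and let the noise be additive with $0<\inf_U|b|\le\sup_U|b|<\infty$. Then \eqref{eq:model} is exponentially mixing for every compact $K$ that is bounded on $L^\infty(U)$ if and only if $b$ separates points up to sign.
\end{corollary}

For instance, take $U=[0,1]$, $\rho\equiv1$ and $f=\tanh$. The noise $\delta(1+x)\,dW_1(t)$ gives exponential mixing for every bounded kernel and all $\alpha,\delta>0$. The noise $\delta\,dW_1(t)$ does not.

Part (ii) gives the mixing assertion of \cite[Theorem 1.2 (iii)]{OT} without Assumptions 3 and 4 of that paper. Part (i) allows indefinite kernels, but its growth condition is stated in a different norm from the one in \cite{OT}, so it does not formally contain their existence theorem. Unlike the rate found there under \eqref{eq:small}, our rate $\lambda$ is not explicit.

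Parts (i) and (ii) rest on known methods, namely the Krylov--Bogoliubov theorem and generalized couplings \cite{HMS,BKS}. The main contribution is (iii) with its converse. We follow the gradient estimate approach of Hairer and Mattingly \cite{HM06,HM08}. The idea that qualitative controllability of the linearization is enough in the presence of compactness goes back to Kuksin, Nersesyan and Shirikyan \cite{KNS}. Liu and Lu \cite{LL} developed it for Brownian forcing without smoothing, and Lemma \ref{lem:local} is an infinitesimal version of their compensation argument. Their criterion asks for a Malliavin derivative with dense range. Here that range lies in the closure of $\Ran K+\Ran B$, which may be finite-dimensional.

For networks of finitely many neurons, input weights that are non-zero and distinct up to sign are familiar from controllability theory, see Albertini and Dai Pra \cite{AD} and Sontag and Sussmann \cite{SS}. The related linear independence of finitely many sigmoidal ridge functions is due to Sussmann \cite{Su}. Our key step, Proposition \ref{prop:regular}, proves such independence for a continuum of neurons with measurable weights and biases.

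We do not know whether (iii) extends to all bounded Lipschitz activations, or whether the lower bound on $|b|$ and the $L^\infty$-bound on $K$ are needed in case (b).

\subsection*{Notation}
The norm and inner product of $H$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and the norm of $V$ is $|\cdot|$. Operator norms are also written $\|\cdot\|$. The space of Hilbert--Schmidt operators from $V$ to $H$ is $L_2(V,H)$, with norm $\|\cdot\|_{L_2}$. For a metric $\dd$ on $H$, $\mathcal W_\dd$ is the associated $1$-Wasserstein distance. The constant $C$ may change from line to line.

\subsection*{Organization of the paper}
Section \ref{sec:2} contains the assumptions, examples and the independence result. Section \ref{sec:3} treats the solution and its linearization. Theorem \ref{thm:main} is proved in Section \ref{sec:4}, with one subsection for each part.

\section{Assumptions and examples}\label{sec:2}

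\subsection{Assumptions for Lipschitz coefficients}

The first assumption is in force throughout. It covers all three settings of \cite[Assumption 1]{OT}. In the first and third of them, $\nu(U)<\infty$ and $K$ is Hilbert--Schmidt, hence compact.

\begin{assumption}\label{assu:basic}
The operator $K$ is bounded on $H$, the function $f$ is Lipschitz, and either $\nu(U)<\infty$ or $f(0)=0$. The map $B:H\to L_2(V,H)$ satisfies $\|B(v)-B(v')\|_{L_2}^2\le C_B\|v-v'\|^2$ for all $v,v'\in H$.
\end{assumption}

\begin{assumption}\label{assu:growth}
We have $C_B<2\alpha$, and there are $c,C>0$ such that
\[2\langle KF(v),v\rangle+\|B(v)\|_{L_2}^2\le(2\alpha-c)\|v\|^2+C,\qquad v\in H.\]
\end{assumption}

If $f$ is bounded and $\nu(U)<\infty$, this reduces to $C_B<2\alpha$ and does not restrict $K$.

\begin{assumption}\label{assu:feedback}
There are $c'>0$ and a Lipschitz map $h:H\times H\to V$, vanishing on the diagonal, such that for all $v,v'\in H$,
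\[2\big\langle KF(v)-KF(v')-B(v')h(v,v'),v-v'\big\rangle+\|B(v)-B(v')\|_{L_2}^2\le(2\alpha-c')\|v-v'\|^2.\]
\end{assumption}

\begin{example}\leavevmode
\begin{enumerate}[(1)]
\item Under \eqref{eq:small}, Assumption \ref{assu:feedback} holds with $h=0$, and Assumption \ref{assu:growth} follows from Young's inequality. This includes convolution kernels on $\R^d$.
\item Let $\nu(U)<\infty$, let $f$ be bounded, $K$ compact and $B$ constant. Let $\Pi$ be the orthogonal projection onto $\overline{\Ran B}$. Both assumptions hold if $\|(I-\Pi)K\|\Lip(f)<\alpha$. Indeed, there is a finite-rank $S:H\to V$ with $\|K-BS\|\Lip(f)<\alpha$, and we take $h(v,v')=S(F(v)-F(v'))$.
\item The population model \cite[(1.2)]{OT} has $V=H=L^2(0,1)$ and $B(v)z=N^{-1/2}K(\sqrt{f(v)}\,z)$. Let $f=\sigma$ and $\Lambda:=\sup_y\int_0^1|w(x,y)|^2dx<\infty$. Then both assumptions hold whenever $N>\Lambda/(54\alpha)$.
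\end{enumerate}
\end{example}

To verify (3), note that $\Lip(\sqrt\sigma)^2=1/27$, so that we may take $C_B=\Lambda/(27N)<2\alpha$. Let $\psi:\R\to[0,1]$ be Lipschitz, equal to $0$ below $-R-1$ and to $1$ above $-R$. The map
\[h(v,v')=\sqrt N\,\psi(v')\,\sigma(v')^{-1/2}\big(\sigma(v)-\sigma(v')\big)\]
is Lipschitz, and $KF(v)-KF(v')-B(v')h=K[(1-\psi(v'))(\sigma(v)-\sigma(v'))]$. For $s'\le-R$, the cases $s\le-R/2$ and $s>-R/2$ give $|\sigma(s)-\sigma(s')|\le\max(e^{-R/2},2/R)|s-s'|$. It remains to take $R$ large.

\subsection{Assumptions for degenerate additive noise}

\begin{assumption}\label{assu:sep}
We have $\nu(U)<\infty$, the operator $K$ is compact, the noise is additive with bounded profile $b$, and case (a) or case (b) of Theorem \ref{thm:main} (iii) holds.
\end{assumption}

In both cases $f$ is bounded and holomorphic in a strip, so each of its derivatives is bounded on $\R$. In particular, Assumption \ref{assu:growth} holds. The operator $K$ is bounded on $L^\infty(U)$ if $\sup_x\int_U|w(x,y)|\,dy<\infty$.

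\begin{example}
Let $U$ be bounded.
\begin{enumerate}[(1)]
\item The profile $b(x)=(1,x_1,\dots,x_d)$ separates points projectively. So does any profile with $\langle b(x),b(y)\rangle_V=Q(x-y)$, where $|Q(x)|<Q(0)$ for $x\ne0$.
\item The profile $b(x)=x-x_0$, with $x_0$ outside the convex hull of $U$, satisfies the conditions in (b). So does any Borel injection $b:U\to[1,2]$, which corresponds to one Brownian motion in any dimension.
\item On $U=[0,2\pi]$, the profile $(\cos x,\sin x)$ does not separate points up to sign, whereas $(1,\cos x,\sin x)$ separates them projectively.
\end{enumerate}
\end{example}

\subsection{Regular states}

Call $v\in H$ \emph{regular} if the functions $F(v+Bz)-F(v)$, $z\in V$, span a dense subspace of $H$.

Fix an orthonormal basis $\{z_j\}$ of $V$. Let $\eps(x)\in\{-1,1\}$ be the sign of the first non-zero coordinate of $b(x)$, with $\eps(x)=1$ if $b(x)=0$. Then $\eps(x)b(x)=\eps(y)b(y)$ if and only if $b(x)=\pm b(y)$.

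\begin{proposition}\label{prop:regular}
Suppose that Assumption \ref{assu:sep} holds. In case (a), every $v\in H$ is regular. In case (b), $v$ is regular if $\int_Ue^{k|v|}\,d\nu<\infty$ for all $k\in\N$.
\end{proposition}

\begin{proof}
Let $q\in H$ be such that $z\mapsto\langle q,F(v+Bz)\rangle$ is constant. We must show that $q=0$. On $U_0$ we have $b\ne0$, and we put $\theta=\eps b/|b|$.

\emph{Step 1: separating the directions.} Fix $\bar z\in V$ and set
\[g_x(s)=f\big(v(x)+(B\bar z)(x)+\eps(x)|b(x)|s\big).\]
Every derivative of $g_x$ is bounded uniformly in $x$, and $z\mapsto\int q(x)g_x(\langle\theta(x),z\rangle_V)\,\nu(dx)$ is constant. For $n\ge1$, differentiate this function $2n$ times in a direction $z'\in V$. Then average over $z=\sqrt\tau\sum_{j\le m}\zeta_jz_j$, with independent standard normal variables $\zeta_j$, and let $m$ increase to $\dim V$. Since $|\theta|=1$, we obtain
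\[\int_U q(x)\,\E\big[g_x^{(2n)}(\sqrt\tau\zeta_1)\big]\langle\theta(x),z'\rangle_V^{2n}\,\nu(dx)=0,\qquad\tau\ge0.\]
By the heat equation, the left side equals $2^n\Theta^{(n)}(\tau)$, where
\[\Theta(\tau)=\int_U q(x)\,\E\big[g_x(\sqrt\tau\zeta_1)\big]\langle\theta(x),z'\rangle_V^{2n}\,\nu(dx).\]
Thus $\Theta$ is a polynomial. It is bounded on $[0,\infty)$, hence constant, and $\Theta'(0)=0$ reads
\[\int_U q|b|^2f''(v+B\bar z)\,\langle\theta,z'\rangle_V^{2n}\,d\nu=0 .\]
By polarization, we may replace $\langle\theta,z'\rangle_V^{2n}$ by any monomial of positive even degree in the coordinates $\theta_j$. We may also replace it by $1=\sum_j\theta_j^2$. These monomials form a multiplicative class. They generate the same $\sigma$-algebra as $\theta$, because the first non-zero coordinate of $\theta$ is positive. By the monotone class theorem, the conditional expectation of $q|b|^2f''(v+B\bar z)$ given $\theta$ is zero.

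Disintegrate $\nu$ into probability measures $\nu_\vartheta$ on the fibers $U_0\cap\{\theta=\vartheta\}$. Let $\bar z$ run through a countable dense subset of $V$ and use continuity in $s=\langle\vartheta,\bar z\rangle_V$. For almost every $\vartheta$, this gives
\begin{equation}\label{eq:fiber}
\int q|b|^2f''(v+\eps|b|s)\,d\nu_\vartheta=0\qquad\text{for all }s\in\R.
\end{equation}

\emph{Step 2: case (a).} Here $\theta$ is injective on $U_0$, so $\nu_\vartheta$ is a point mass. Since $f$ is bounded and non-constant, $f''\not\equiv0$. Hence \eqref{eq:fiber} gives $q=0$.

\emph{Step 3: case (b).} Put $r=\gamma|b|$, $a=\gamma\eps v$ and $\tilde q=\eps q|b|^2$. The function $r$ is injective on each fiber. By the Cauchy--Schwarz inequality, $\tilde qe^{2|a|}$ is integrable for $\nu$, and so for almost every $\nu_\vartheta$. Fix such a $\vartheta$ for which \eqref{eq:fiber} holds. As $\sigma''$ is odd,
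\[\int\tilde q\,\sigma''(a-rs)\,d\nu_\vartheta=0,\qquad s\in\R.\]
Suppose that $\nu_\vartheta(\tilde q\ne0)>0$, and let $r_0>0$ be the $\nu_\vartheta$-essential infimum of $r$ on $\{\tilde q\ne0\}$. With $y=e^t$ we have
\[0\le e^t-\sigma''(t)=\frac{y^2(4+3y+y^2)}{(1+y)^3}\le4e^{2t}.\]
The image $\mathfrak m$ of the signed measure $\tilde qe^a\nu_\vartheta$ under $r$ therefore satisfies
\begin{equation}\label{eq:laplace}
\Big|\int_{[r_0,\infty)}e^{-ts}\,\mathfrak m(dt)\Big|\le4\int|\tilde q|e^{2a-2rs}\,d\nu_\vartheta\le Ce^{-2r_0s},\qquad s\ge0.
\end{equation}
Consider the entire function of exponential type
\[\Psi(s)=\int_{[r_0,2r_0)}e^{(2r_0-t)s}\,\mathfrak m(dt).\]
It is bounded on $\{\operatorname{Re}s\le0\}$. It is also bounded on $[0,\infty)$ by \eqref{eq:laplace}, because the same integral over $[2r_0,\infty)$ is bounded there. The Phragm\'en--Lindel\"of principle in the two remaining quadrants shows that $\Psi$ is bounded, hence constant. Letting $s\to-\infty$ gives $\Psi=0$. By uniqueness of Fourier transforms, $\mathfrak m$ vanishes on $[r_0,2r_0)$.

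An injective Borel map sends Borel sets to Borel sets, so $\tilde q=0$ holds $\nu_\vartheta$-a.e. on $\{r<2r_0\}$. This contradicts the definition of $r_0$. Hence $q=0$.
\end{proof}

\section{Solutions and their linearization}\label{sec:3}

Put $L=\|K\|\Lip(f)$. The coefficients of \eqref{eq:model} are globally Lipschitz, so there is a unique continuous strong solution, and $\{P_t\}$ is a Markovian Feller semigroup; see \cite{DPZ} or \cite[Section 3]{OT}. It\^o's formula gives
\begin{equation}\label{eq:lip}
\E\|u(t;v)-u(t;v')\|^2\le e^{(2L+C_B)t}\|v-v'\|^2.
\end{equation}
Under Assumption \ref{assu:growth}, it also gives a constant $M>0$ with
\begin{equation}\label{eq:moment}
\E\|u(t;v)\|^2\le e^{-ct}\|v\|^2+M.
\end{equation}
For additive noise, we write $Z(t)=\int_0^te^{-\alpha(t-s)}B\,dW(s)$ for the Ornstein--Uhlenbeck process.

In the rest of this section, Assumption \ref{assu:sep} holds. The G\^ateaux derivative of $KF$ at $v$ is $\xi\mapsto K(f'(v)\xi)$, with adjoint $p\mapsto f'(v)K^*p$. Multiplication by $f'(v)$ is strongly continuous in $v$ and $K^*$ is compact, so this derivative is norm continuous in $v$. Thus $KF$ is of class $C^1$. It follows that $u(1;v)=\Phi(v,\omega)$, where $\omega=BW|_{[0,1]}$ is an $H$-valued Wiener path and $\Phi$ is a Lipschitz $C^1$ function of $v$ and of the path in the supremum norm.

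Let $\mathcal H=L^2(0,1;V)$. The derivative of $\Phi$ in the direction $(\xi_0,B\int_0^\cdot h\,dt)$, with $h\in\mathcal H$, is the value $\xi(1)=:J_v\xi_0+A_vh$ of the solution to
\[\xi'=-\alpha\xi+K(f'(u)\xi)+Bh,\qquad\xi(0)=\xi_0.\]
The random operators $J_v$ and $A_v$ are norm continuous in $(v,\omega)$, with $\|J_v\|\le e^L$ and $\|A_v\|\le e^L\|B\|$. By variation of constants, $J_v-e^{-\alpha}I$ is compact and has range in $\Ran K$.

The next proof uses the roughness of Brownian paths, in the spirit of \cite{FS}.

\begin{proposition}\label{prop:range}
If $v$ is regular, then almost surely $\Ran K\subset\overline{\Ran A_v}$.
\end{proposition}

\begin{proof}
For $t\in[0,1)$ and large $n$, the vector $\sqrt n(\omega(t+1/n)-\omega(t))$ has law $N(0,BB^*)$, whose support is $\overline{\Ran B}$. An open set meeting $\Ran B$ is therefore visited by this sequence infinitely often with positive probability, and so with probability one by Blumenthal's law. Using a countable base, we find that almost surely every element of $\Ran B$ is a cluster point of the sequence, for every rational $t\in[0,1)$. Fix such a path. Since $u-\omega$ is $C^1$ in time, $u$ has the same property.

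Let $p_1\perp\Ran A_v$. Solve $p'=\alpha p-f'(u)K^*p$ with $p(1)=p_1$, and put $q=K^*p$. Then $\langle p_1,A_vh\rangle=\int_0^1\langle p,Bh\rangle\,dt$, so $\langle p(t),Bz\rangle=0$ for all $t$ and $z$. We claim that
\begin{equation}\label{eq:brackets}
\big\langle q(t),(Bz)^kf^{(k)}(u(t))\big\rangle=0,\qquad k\ge1,\ t\in[0,1],\ z\in V.
\end{equation}
Recall here that $Bz\in L^\infty(U)$. The case $k=1$ follows by differentiating $\langle p(t),Bz\rangle=0$.

Assume the claim for $k$. For rational $t<1$, choose a subsequence along which $\sqrt n(u(t+1/n)-u(t))\to Bz$. The Lipschitz continuity of $f^{(k)}$ and dominated convergence give
\[\sqrt n\big(f^{(k)}(u(t+1/n))-f^{(k)}(u(t))\big)\to f^{(k+1)}(u(t))\,Bz\quad\text{in }H.\]
Also $\sqrt n(q(t+1/n)-q(t))\to0$, because $q$ is $C^1$. Subtracting \eqref{eq:brackets} at the times $t+1/n$ and $t$ and multiplying by $\sqrt n$ proves the claim for $k+1$ at rational times. It extends to all times by continuity.

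The function $s\mapsto\langle q(0),F(v+sBz)\rangle$ is real analytic on $\R$. By \eqref{eq:brackets} with $t=0$, it is constant. Since $v$ is regular, $q(0)=0$. But $q$ solves the linear equation $q'=\alpha q-K^*(f'(u)q)$, so $K^*p_1=q(1)=0$. Thus $p_1\perp\Ran K$.
\end{proof}

For a continuous $G:H\to[0,\infty)$ and an open set $O$, we write $|\nabla\varphi|\le G$ on $O$ if
\[|\varphi(v)-\varphi(v')|\le\|v-v'\|\int_0^1G(v+s(v'-v))\,ds\]
for every segment $[v,v']\subset O$. This is a local property. It implies that $\varphi$ is locally Lipschitz, with local Lipschitz constant at most $G(v)$ at $v$.

\begin{lemma}\label{lem:local}
Let $G$ be continuous with polynomial growth, and let $\varphi$ be bounded with $|\nabla\varphi|\le G$ on $H$. Then
\begin{equation}\label{eq:crude}
|\nabla P_1\varphi|\le e^L(P_1G^2)^{1/2}\quad\text{on }H.
\end{equation}
For each regular $v_0$ there are an open ball $O\ni v_0$ and a constant $C$, both independent of $\varphi$ and $G$, such that
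\begin{equation}\label{eq:local}
|\nabla P_1\varphi|\le C\|\varphi\|_\infty+e^{-\alpha/2}(P_1G^2)^{1/2}\quad\text{on }O.
\end{equation}
\end{lemma}

\begin{proof}
The bound \eqref{eq:crude} follows from $\|J_v\|\le e^L$. For \eqref{eq:local}, let $\{h_j\}$ be an orthonormal basis of $\mathcal H$ and put $\zeta_j=\int_0^1\langle h_j,dW\rangle_V$. These independent standard normal variables determine $\omega$ almost surely. Choose a sequence $\{S_i\}$ that is dense in the compact operators from $H$ to $\mathcal H$, each $S_i$ having range in the span of finitely many $h_j$.

Put $\delta=(e^{-\alpha/2}-e^{-\alpha})/3$. By Proposition \ref{prop:range}, the compact operator $J_{v_0}-e^{-\alpha}I$ almost surely has range in $\overline{\Ran A_{v_0}}$. Finite-rank approximation then gives an index $i$ with
\[\|J_{v_0}-e^{-\alpha}I-A_{v_0}S_i\|<\delta.\]
Let $\Omega_i$ be the event that $i$ is the first such index. Truncate the sum $\sum_i\mathbf 1_{\Omega_i}S_i$, and approximate each remaining indicator in $L^2(\P)$ by a smooth function of finitely many $\zeta_j$. Since $J_{v_0}$ and $A_{v_0}$ are uniformly bounded, we obtain $m\in\N$ and a finite sum
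\[S=\sum_i\chi_i(\zeta)S_i,\qquad\zeta=(\zeta_1,\dots,\zeta_m),\quad\chi_i\in C_b^1(\R^m),\]
with range in $\operatorname{span}\{h_1,\dots,h_m\}$ and $\E\|J_{v_0}-e^{-\alpha}I-A_{v_0}S\|^2\le4\delta^2$. By dominated convergence, there is a ball $O\ni v_0$ such that
\begin{equation}\label{eq:residual}
\big(\E\|J_v-A_vS\|^2\big)^{1/2}\le e^{-\alpha/2},\qquad v\in O.
\end{equation}

Write $\omega=\omega^\perp+\sum_{j\le m}\zeta_jk_j$, where $k_j(t)=B\int_0^th_j\,ds$. Then $\omega^\perp$ is independent of $\zeta$. Take $v\in O$ and a unit vector $\xi$, and write $S\xi=\sum_{j\le m}a_j(\zeta)h_j$. For fixed $\omega^\perp$, the function
\[\psi(s,\zeta)=\varphi\Big(\Phi\Big(v+s\xi,\ \omega^\perp+\sum_{j\le m}\zeta_jk_j\Big)\Big)\]
is locally Lipschitz on $\R^{1+m}$, and its gradient has polynomial growth. At almost every point,
\[\Big|\partial_s\psi-\sum_ja_j\partial_{\zeta_j}\psi\Big|\le G(u(1;v+s\xi))\,\|J_{v+s\xi}-A_{v+s\xi}S\|.\]
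Gaussian integration by parts gives
\[\Big|\E\sum_ja_j\partial_{\zeta_j}\psi\Big|=\Big|\E\Big[\psi\sum_j(\zeta_ja_j-\partial_{\zeta_j}a_j)\Big]\Big|\le C\|\varphi\|_\infty,\]
with $C$ independent of $v$, $\xi$ and $s$. Finally, $P_1\varphi(v+\tau\xi)-P_1\varphi(v)=\int_0^\tau\E\,\partial_s\psi\,ds$. The Cauchy--Schwarz inequality and \eqref{eq:residual} now yield \eqref{eq:local}.
\end{proof}

\section{Existence and uniqueness of invariant measures}\label{sec:4}

\subsection{Existence of invariant measures}

\begin{theorem}\label{thm:existence}
Suppose that Assumptions \ref{assu:basic} and \ref{assu:growth} hold and that $K$ is compact. Then \eqref{eq:model} has an invariant probability measure.
\end{theorem}

\begin{proof}
By the Krylov--Bogoliubov theorem, it suffices to prove that the laws of $u(t)=u(t;0)$, $t\ge0$, are tight. Fix $T>0$. For $t\ge T$, solve
\[dy=\big(-\alpha y+KF(u)\big)\,ds+B(y)\,dW\quad\text{on }[t-T,t],\qquad y(t-T)=0.\]
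It\^o's formula and \eqref{eq:moment} give $\E\|u(t)-y(t)\|^2\le Me^{-(2\alpha-C_B)T}$. Put $s_k=t-T+kT/n$, $y_0=0$ and
\[y_{k+1}=\Big(1-\frac{\alpha T}n\Big)y_k+K\int_{s_k}^{s_{k+1}}F(u)\,ds+B(y_k)\big(W(s_{k+1})-W(s_k)\big).\]
We have $\E\|y(s)-y(s')\|^2\le C_T|s-s'|$, so Gr\"onwall's lemma gives the usual Euler estimate $\E\|y(t)-y_n\|^2\le C_T/n$. The constants do not depend on $t$.

For fixed $T$ and $n$, the laws of $y_k$, indexed by $t\ge T$, are tight by induction on $k$. Indeed, the second term is the image under a compact operator of a family bounded in $L^2(\P;H)$. Given $y_k$, the third term has law $N(0,\frac TnB(y_k)B(y_k)^*)$. This law depends weakly continuously on $y_k$, so it ranges over a tight family when $y_k$ ranges over a compact set.

Taking $T$ and then $n$ large, we place the laws of $u(t)$, $t\ge T$, within any prescribed Prokhorov distance of a tight family. The laws for $t\le T$ form a compact set. Hence the whole family is totally bounded in the Prokhorov metric, and therefore tight.
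\end{proof}

\subsection{Uniqueness of invariant measures}

We use a form of the weak Harris theorem \cite[Theorem 4.8]{HMS}, and include its short proof.

\begin{proposition}\label{prop:harris}
Suppose that Assumptions \ref{assu:basic} and \ref{assu:growth} hold. Let $\dd$ be a continuous metric on $H$ with $1\wedge\|v-v'\|\le\dd(v,v')\le1$. Suppose that there are $\kappa\in(0,1)$ and $T$ with $e^{-cT}\le1/4$ such that
\begin{equation}\label{eq:contract}
\mathcal W_\dd\big(P_T(v,\cdot),P_T(v',\cdot)\big)\le\kappa\,\dd(v,v')
\end{equation}
whenever $\dd(v,v')<1$ or $\|v\|^2+\|v'\|^2\le8M$. Then \eqref{eq:model} is exponentially mixing.
\end{proposition}

\begin{proof}
Choose $\delta>0$ with $\kappa(1+2\delta M)<1$. Put $\Sigma=\|v\|^2+\|v'\|^2$ and $D(v,v')^2=\dd(v,v')(1+\delta\Sigma)$. Every coupling $(X,X')$ of the two transition probabilities satisfies
\[\big(\E D(X,X')\big)^2\le\E\dd(X,X')\,\big(1+\delta\Sigma/4+2\delta M\big).\]
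Where \eqref{eq:contract} applies, the infimum of the right side is at most $\kappa(1+2\delta M)D(v,v')^2$. Elsewhere $\dd(v,v')=1$ and $\Sigma>8M$, and the right side is at most
\[1+\frac{\delta\Sigma}2\le\frac{1+4\delta M}{1+8\delta M}D(v,v')^2.\]
Thus $P_T$ strictly contracts the seminorm $\sup_{v\ne v'}|\varphi(v)-\varphi(v')|/D(v,v')$.

We have $C^{-1}\|v-v'\|\le D(v,v')\le C(1+\|v\|+\|v'\|)$. Moreover, $\Lip(P_s\varphi)\le C\Lip(\varphi)$ for $s\le T$ by \eqref{eq:lip}. Hence, for some $\lambda>0$,
\begin{equation}\label{eq:twopoint}
|P_t\varphi(v)-P_t\varphi(v')|\le Ce^{-\lambda t}(1+\|v\|+\|v'\|)\Lip(\varphi),\qquad t\ge0.
\end{equation}
Take $v=0$ and integrate against $P_s(0,dv')$. By \eqref{eq:moment}, $P_t(0,\cdot)$ is Cauchy in the $1$-Wasserstein distance of $H$. Its limit $\mu$ is invariant by the Feller property and has second moment at most $M$. Integrating \eqref{eq:twopoint} against $\mu(dv')$ gives \eqref{eq:mix}. Uniqueness follows from \eqref{eq:mix} for bounded Lipschitz $\varphi$ and dominated convergence.
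\end{proof}

\begin{theorem}\label{thm:feedback}
Under Assumptions \ref{assu:basic}, \ref{assu:growth} and \ref{assu:feedback}, equation \eqref{eq:model} is exponentially mixing.
\end{theorem}

\begin{proof}
We use a generalized coupling as in \cite{BKS}. Let $u=u(\cdot;v)$ and
\[dy=\big(-\alpha y+KF(y)\big)\,dt+B(y)\big(dW+h(u,y)\,dt\big),\qquad y(0)=v'.\]
The coefficients are Lipschitz on bounded sets. It\^o's formula, localization and Assumption \ref{assu:feedback} exclude explosion and give, for some constant $C_0$,
\[\E\|u(t)-y(t)\|^2\le e^{-c't}\|v-v'\|^2,\qquad\frac12\E\int_0^\infty|h(u,y)|^2\,dt\le C_0^2\|v-v'\|^2.\]

Switch off the control when $\int_0^t|h|^2\,ds$ reaches $n$, and call the resulting process $y_n$. By Girsanov's theorem, $y_n(T)$ has law $P_T(v',\cdot)$ under a measure relative to which $\P$ has entropy $\mathcal E\le C_0^2\|v-v'\|^2$. By the Bretagnolle--Huber inequality \cite{BH}, these two measures differ by at most $(1-e^{-\mathcal E})^{1/2}$ on every event. Also $\P(y_n(T)\ne y(T))\to0$.

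With $N=1+4C_0$ and $\dd(v,v')=1\wedge N\|v-v'\|$, it follows that
\[\mathcal W_\dd\big(P_T(v,\cdot),P_T(v',\cdot)\big)\le Ne^{-c'T/2}\|v-v'\|+\big(1-e^{-C_0^2\|v-v'\|^2}\big)^{1/2}.\]
Let $T$ be large. If $\dd(v,v')<1$, the right side is at most $\frac12\dd(v,v')$. On the set $\|v-v'\|^2\le16M$, it is bounded by a constant less than one. So Proposition \ref{prop:harris} applies.
\end{proof}

\subsection{The degenerate case}

We first make \eqref{eq:local} global. The solution need not enter a compact set in finite time. We therefore use a weight that is finite on all of $H$ but large outside a thin neighborhood of a compact set of regular states.

\begin{proposition}\label{prop:gradient}
Under Assumption \ref{assu:sep}, there are a continuous $G\ge1$ of polynomial growth and constants $C_1>0$, $\kappa_1<1$ with the following property. If $\varphi$ is bounded, $N>0$ and $|\nabla\varphi|\le NG$ on $H$, then
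\[|\nabla P_1\varphi|\le C_1\|\varphi\|_\infty+\kappa_1NG\quad\text{on }H.\]
\end{proposition}

\begin{proof}
By homogeneity we may take $N=1$.

\emph{Step 1: a compact set of regular states.} Choose finite-rank orthogonal projections $\Pi_k$ with $\|(I-\Pi_k)K\|+\|(I-\Pi_k)B\|_{L_2}\le2^{-k}$. Define
\[\|v\|_*=\|v\|+\sum_{k\ge1}k\|(I-\Pi_k)v\|+\sum_{k\ge1}2^{-3k/4}\|v\|_{L^{2^k}(\nu)}\in[0,\infty],\]
where the last sum is omitted in case (a). The sets $\{\|v\|_*\le R\}$ are closed by Fatou's lemma and totally bounded, so they are compact in $H$. In case (b), $\|v\|_*<\infty$ implies $\|v\|_{L^m(\nu)}\le Cm^{3/4}$ for all $m\ge1$, so all exponential moments of $|v|$ are finite. By Proposition \ref{prop:regular}, in both cases these compact sets consist of regular states.

By variation of constants, $u(1;v)=e^{-\alpha}v+Kg+Z(1)$ with $\|g\|_{L^\infty}\le\|f\|_\infty$. Thus
\[\|u(1;v)-e^{-\alpha}v\|_*\le C+\|Z(1)\|_*=:Y,\]
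where in case (b) we used the boundedness of $K$ on $L^\infty(U)$. The vector $Z(1)$ is centered Gaussian, and its value at almost every $x$ has variance at most $\sup_U|b|^2$. Hence, for $p,m\ge1$,
\[\big(\E\|(I-\Pi_k)Z(1)\|^p\big)^{1/p}\le C_p2^{-k},\qquad\big(\E\|Z(1)\|_{L^m(\nu)}^p\big)^{1/p}\le C_p\sqrt m.\]
The second bound follows from Jensen's inequality and Fubini's theorem if $m\ge p$, and then from H\"older's inequality if $m<p$. By Minkowski's inequality, $Y$ has moments of all orders.

\emph{Step 2: the weight.} For $n\in\N$ put
\[[v]_n=\inf_{v_1\in H}\big(\|v_1\|_*+n\|v-v_1\|\big).\]
This is a seminorm, bounded by both $n\|v\|$ and $\|v\|_*$. In particular, it is continuous and $[u(1;v)]_n\le e^{-\alpha}[v]_n+Y$.

Let $\kappa_0=e^{-\alpha/2}$, and fix $p\ge1$ with $\kappa_0^p\le e^{-2L}/8$. Distinguishing whether or not $Y\le(\kappa_0-e^{-\alpha})[v]_n$, we obtain
\[\E[u(1;v)]_n^p\le\kappa_0^p[v]_n^p+C_2,\]
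where $C_2$ \emph{does not depend on $n$}. Choose $\eta>0$ with $1+\eta C_2\le\kappa_0^{-1}$, and then $R$ with $\eta R^p=8e^{2L}/\kappa_0$.

By compactness and Lemma \ref{lem:local}, estimate \eqref{eq:local} holds with one constant $C_1$ on an open set $O\supset\{\|v\|_*\le2R\}$. Every $v$ with $[v]_n<2R$ lies within distance $2R/n$ of this compact set. We can therefore fix $n$ so large that $\{[v]_n<2R\}\subset O$. Put $G(v)=(1+\eta[v]_n^p)^{1/2}$. Then
\[P_1G^2(v)\le\kappa_0^{-1}+\tfrac18e^{-2L}\eta[v]_n^p\le\kappa_0^{-1}G(v)^2.\]

On $O$, estimate \eqref{eq:local} gives $|\nabla P_1\varphi|\le C_1\|\varphi\|_\infty+\kappa_0^{1/2}G$. On the open set $\{[v]_n>R\}$, the choice of $R$ gives $e^{2L}P_1G^2\le\frac14G^2$, so $|\nabla P_1\varphi|\le\frac12G$ by \eqref{eq:crude}. The two sets cover $H$, and we take $\kappa_1=\max(\kappa_0^{1/2},\frac12)$.
\end{proof}

Next we bring distant solutions together with positive probability. A fast input averages out the dependence of $f$ on the state, much like a dither signal in control theory \cite{ZS}.

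\begin{lemma}\label{lem:ramp}
Suppose that Assumption \ref{assu:sep} holds. For every $R$ there is $R_1$ such that, for every $\delta>0$ and all sufficiently large $T$, the following event has positive probability:
\[\|u(T;v)\|\le R_1\quad\text{and}\quad\|u(T;v)-u(T;v')\|\le\delta\qquad\text{whenever }\|v\|,\|v'\|\le R.\]
\end{lemma}

\begin{proof}
There is $\bar z\in V$ such that $r:=B\bar z$ is non-zero a.e. Indeed, by Fubini's theorem, almost every sample of a Gaussian vector in $V$ with injective covariance will do.

For a continuous path $X$, let $y_v$ solve $y'=-\alpha y+KF(y+X)$ with $y(0)=v$. If $X=Z$, then $u(\cdot;v)=y_v+Z$. As $F$ is bounded, $\|y_v(t)\|+\|y_v'(t)\|\le R_0$ for $\|v\|\le R$, with $R_0$ independent of $X$ and $t$. Moreover, $y_v$ is a Lipschitz function of $X\in C([0,T];H)$, uniformly in $v$.

Let $k$ be continuous and piecewise linear with $k(0)=k(T)=0$. The path $X(t)=k(t)r$ belongs to the Cameron--Martin space of $Z$, and so to the support of its law. It suffices to find one such path with $\|y_v(T)-y_{v'}(T)\|\le\delta/2$ for all $\|v\|,\|v'\|\le R$. A small tube around it then gives the claim with $R_1=R_0+1$.

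Let $\tau=T-1$. Take $k(t)=\ell t$ on $[0,\tau]$, and let $k$ be affine on $[\tau,T]$. Define the following functions on $U$:
\[I_v=\int_0^\tau e^{-\alpha(\tau-t)}\big[f(y_v(t)+\ell tr)-f(\ell tr)\big]\,dt,\qquad D(t)=\int_{\ell tr}^{\ell tr+y_v(t)}f(s)\,ds.\]
Almost everywhere we have $|D|\le\|f\|_\infty|y_v|$ and
\[D'=\ell r\big[f(y_v+\ell tr)-f(\ell tr)\big]+y_v'f(y_v+\ell tr).\]
Integration by parts in $t$ gives $\|\ell rI_v\|\le CR_0$. We also have $|I_v|\le2\|f\|_\infty/\alpha$. Splitting $U$ according to whether $|r|\ge\ell^{-1/2}$, we find
\[\sup_{\|v\|\le R}\|I_v\|\le CR_0\ell^{-1/2}+C\nu\big(|r|<\ell^{-1/2}\big)^{1/2}\longrightarrow0\qquad(\ell\to\infty).\]
Now $y_v(\tau)-y_{v'}(\tau)=e^{-\alpha\tau}(v-v')+K(I_v-I_{v'})$. On $[\tau,T]$ the norm of the difference grows at most by the factor $e^L$. It remains to take $T$ and then $\ell$ large.
\end{proof}

\begin{theorem}\label{thm:degenerate}
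Under Assumption \ref{assu:sep}, equation \eqref{eq:model} is exponentially mixing for every $\alpha>0$.
\end{theorem}

\begin{proof}
Take $G$, $C_1$ and $\kappa_1$ from Proposition \ref{prop:gradient}. Choose $N\ge1$ with $\kappa_2:=\kappa_1+C_1/N<1$. Let $\ell_G(v,v')$ be the infimum of the arc length integral of $G$ over polygonal paths from $v$ to $v'$, and put $\dd=1\wedge N\ell_G$. This is a continuous metric with $\dd(v,v')\ge1\wedge\|v-v'\|$.

Let $\varphi$ be $1$-Lipschitz for $\dd$. Then $|\nabla\varphi|\le NG$, and after adding a constant, $0\le\varphi\le1$. Proposition \ref{prop:gradient} gives $|\nabla P_1\varphi|\le\kappa_2NG$, so
\[|P_1\varphi(v)-P_1\varphi(v')|\le1\wedge\kappa_2N\ell_G(v,v').\]
In particular, $P_1\varphi$ is again $1$-Lipschitz for $\dd$, and the same bound holds for $P_T\varphi$ for every integer $T\ge1$. By Kantorovich duality, \eqref{eq:contract} holds with $\kappa=\kappa_2$ whenever $\dd(v,v')<1$.

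Apply Lemma \ref{lem:ramp} with $R=\sqrt{8M}$ and $\delta=(2N\sup_{\|v\|\le R_1}G(v))^{-1}$, for a large integer $T$ with $e^{-cT}\le1/4$. On the event in that lemma, which has some probability $p_0>0$, the two solutions are at $\dd$-distance at most $1/2$. Hence the left side of \eqref{eq:contract} is at most $1-p_0/2$ if $\|v\|^2+\|v'\|^2\le8M$. Proposition \ref{prop:harris} applies with $\kappa=\max(\kappa_2,1-p_0/2)$.
\end{proof}

\subsection{The non-separating case}

If separation fails, we construct an invariant subspace that is unstable in a transversal direction. Coti Zelati and Hairer \cite{CH} used this mechanism to obtain non-uniqueness for a stochastic Lorenz system.

\begin{theorem}\label{thm:converse}
Let $\nu(U)<\infty$ and let $f$ be a standard sigmoid. Let the noise be additive with a bounded profile $b$ that does not separate points up to sign. Then there is $e\in L^\infty(U)$ such that \eqref{eq:model} with $K=g\langle\cdot,e\rangle e$ has at least two invariant probability measures for all large $g$.
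\end{theorem}

\begin{proof}
\emph{Step 1: the choice of $e$.} Let $\mathcal A$ be the $\sigma$-algebra generated by $\eps b$, and let $\E_{\mathcal A}$ be the corresponding conditional expectation on $(U,\nu)$. If every set in a countable base of $U$ agreed a.e. with a set in $\mathcal A$, then $\eps b$ would be injective outside a null set, contrary to the hypothesis. So there is a Borel set $A$ with $\chi_0:=\mathbf 1_A-\E_{\mathcal A}\mathbf 1_A\ne0$. Up to a null set, $\{\chi_0\ne0\}$ equals $E:=\{0<\E_{\mathcal A}\mathbf 1_A<1\}\in\mathcal A$.

The space $\{\chi\in L^\infty(U):\E_{\mathcal A}\chi=0\}$ has dimension at least two. Indeed, if $E$ splits into two $\mathcal A$-sets of positive measure, we restrict $\chi_0$ to each of them. Otherwise the space contains all bounded functions of mean zero supported in $E$, and $\nu$ has no atoms. We can therefore choose a non-zero $\chi$ in this space with $\int\eps\chi\,d\nu=0$. Put $e=\eps\chi$.

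\emph{Step 2: a Gaussian invariant measure.} The closed subspace
\[H_b=\{y\in H:\eps y\text{ has an $\mathcal A$-measurable version}\}\]
contains $\Ran B$. The function $f_0=f-f(0)$ is odd, so for $y\in H_b$,
\begin{equation}\label{eq:orth}
\langle e,y\rangle=\langle\chi,\eps y\rangle=0,\qquad\langle e,F(y)\rangle=f(0)\langle e,1\rangle+\langle\chi,f_0(\eps y)\rangle=0.
\end{equation}
Thus $KF$ vanishes on $H_b$, where \eqref{eq:model} reduces to the Ornstein--Uhlenbeck equation. The measure $\mu_0=N(0,BB^*/(2\alpha))$ is therefore invariant, and it is carried by $e^\perp$.

\emph{Step 3: a second invariant measure.} By \eqref{eq:orth}, $u(t;e)=s(t)e+Z(t)$, where $s(0)=1$ and
\[s'=s\,\Gamma(s,Z),\qquad\Gamma(s,y)=-\alpha+g\int_0^1\big\langle e^2,f'(\tau se+y)\big\rangle\,d\tau.\]
The function $\Gamma$ is bounded and continuous, so $s(t)>0$. Since also $s'=-\alpha s+g\langle e,F(u)\rangle$, we have $s(t)\le s_*$ for a deterministic constant $s_*$.

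The time averages of the laws of $(s(t),Z(t))$ are tight on $[0,s_*]\times H$. Let $\pi$ be their limit along a sequence $T_n\to\infty$. Its second marginal is $\mu_0$, and
\[\int\Gamma\,d\pi=\lim_{n\to\infty}\frac{\E\log s(T_n)}{T_n}\le0.\]
On the other hand, $f'>0$, so for all large $g$,
\[\int\Gamma(0,y)\,\mu_0(dy)=-\alpha+g\int\langle e^2,f'(y)\rangle\,\mu_0(dy)>0.\]
Hence $\pi(s>0)>0$. The image of $\pi$ under $(s,y)\mapsto se+y$ is a limit of time averages of $P_t(e,\cdot)$, so it is invariant. It gives positive mass to $\{v:\langle v,e\rangle>0\}$, and thus differs from $\mu_0$.
\end{proof}

\end{document}
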